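# Can a rotation-equivariant optimizer replace Adam?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many alternatives to Adam, including SGD, Muon, Shampoo and variants of Adam with shared second moments, commute with orthogonal transformations of the input. We show that this symmetry can cost a superpolynomial factor. We give an explicit classification task with Gaussian inputs on which Adam trains a Gaussian-initialized two-layer ReLU network to nearly Bayes-optimal risk in polynomial time. Under the learning with errors assumption, no efficient orthogonally equivariant learner beats a constant predictor on this task by an inverse polynomial margin, whatever its architecture, loss or batch size. The lower bound needs equivariance only within disjoint *pairs* of coordinates. It therefore covers blocked preconditioners, and even Adam with second moments shared between two input coordinates. For learners that see noisy population gradients, the separation is exponential and unconditional.

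## 1 Introduction

Adam [14] rescales each coordinate of the gradient separately. Its competitors often give up this feature. Shampoo [10] and Muon [13] act on whole weight matrices, while Adam-mini [29] and blockwise Adam [28] use one scale for a group of coordinates. On a fully connected first layer with Gaussian weights, these methods share a symmetry with SGD: their performance does not change under an orthogonal transformation of the input, or of a block of the input.

Experiments indicate that the coordinate system matters. Adam trains language models more slowly after a random rotation of parameter space [18, 28]. Theory explains gaps of this kind by comparing optimizers on a fixed objective [5, 12, 28]. Such comparisons leave open whether Adam affects what can be learned efficiently, since a competitor might recover by using a wider network, a different loss, a better preconditioner or polynomially more time.

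> *Is there a task that Adam learns in polynomial time on an ordinary network, but that no efficient equivariant method learns on any network?*

We show that there is, under a standard lattice assumption. The features are independent Gaussians with distinct positive means, and the label probability is a periodic function of their sum. At initialization, the gradient of an active neuron is nearly parallel to the mean vector. Adam keeps only its signs, so the neuron moves along the all-ones direction and computes the sum. An equivariant learner can also find the mean vector. However, it cannot tell the all-ones direction from its reflections about the mean, and choosing among these is as hard as solving noisy linear equations.

**Organization.** Section 2 states the results informally, and Section 3 discusses earlier work. Section 4 analyzes Adam, and Section 5 gives the lower bounds. Appendix A defines Adam, Appendix B contains the remaining proofs, and Appendix C verifies equivariance for specific optimizers.

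### 1.1 Notation and background

We write $\mathbf 1$ for the all-ones vector and $S(x)=\sum_i x_i$. For a distribution $\mathcal D$ of pairs $(x,y)$, the risk of a predictor is $\mathcal R_{\mathcal D}(h)=\mathbb E(h(x)-y)^2$. The norms $\|\cdot\|_{L^p}$ are taken under $\mathcal D$. For $Q\in O(d)$, $Q\mathcal D$ is the law of $(Qx,y)$. A quantity is *negligible* if it is $d^{-\omega(1)}$. Logarithms are natural.

## 2 Overview of main results

Fix a real trigonometric polynomial $g(t)=\sum_{|l|\le J}\hat g_l e^{\mathrm ilt}$ with values in $(0,1)$ and mean $\hat g_0=1/2$. Let $\mu_i=1+i/d$. For $v\in\mathbb R^d$, define $\mathcal D_v$ by

$$x\sim\mathcal N(\mu,I_d),\qquad y\mid x\sim\mathrm{Bernoulli}\big(g(\langle v,x\rangle)\big).$$

Our task is

$$\mathcal D^\star=\mathcal D_{\omega\mathbf 1},\qquad \omega=3d\log d. \tag{1}$$

The constant predictor $1/2$ has risk $1/4$. As $d\to\infty$, the Bayes risk tends to the average of $g(1-g)$ over a period. This is below $0.005$ when $g$ is a Fejér mean of a square wave of large enough constant degree. The informal statements use this choice.

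Adam trains the network

$$f(\theta;x)=\sum_{j=1}^m a_j\,\mathrm{ReLU}(\langle w_j,x\rangle+b_j). \tag{2}$$

**Theorem 1 (Informal; see Theorem 3 and Corollary 4).** *From a centered Gaussian initialization, minibatch Adam on the squared loss trains (2) to risk at most $0.01$ on $\mathcal D^\star$. The width, sample size and number of steps are polynomial in $d$.*

**Theorem 2 (Informal; see Theorems 9 and 11).** *Partition the input coordinates into blocks of size at least two. Consider any learner that is equivariant under orthogonal transformations within each block.*

1. *If it runs in polynomial time, then under the learning with errors assumption its risk on $\mathcal D^\star$ is at least $1/4-d^{-C}$ for every constant $C$.*
2. *If it sees only expectations corrupted by inverse polynomial Gaussian noise, then it needs $2^{\Omega(d)}$ queries to do better. No assumption is needed.*

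The same task works for every partition. Taking a single block gives the case of rotation-equivariant learners.

## 3 Related works

**Adam versus equivariant optimizers.** Coordinate-wise methods enjoy convergence guarantees that improve on SGD by polynomial factors in the dimension [12, 28]. Benhaim, Bach and Kunstner [5] separate sign descent from gradient descent on imbalanced data. Other works compare the solutions reached on a fixed model [23, 25, 27]. To our knowledge, no published result gives Adam a superpolynomial advantage over all efficient equivariant learners, or over blockwise Adam with blocks of size two.

**Lower bounds from equivariance.** Ng [20] observed that an equivariant learner for one target must learn its whole orbit. This yields polynomial gaps in sample complexity [17, 20]. Shamir [22] derived computational hardness from linear equivariance, which requires whitening.

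Closest to our lower bounds is the work of Abbe and Boix-Adserà [1]. They use sign-flip equivariance to prove cryptographic hardness for SGD, and they bound noisy gradient descent by an average over the orbit. We follow both strategies. Adam is itself equivariant under sign flips, so that symmetry cannot separate it from SGD. We use oblique reflections, which Adam does not respect. Abbe et al. [2] separate two *initializations* exponentially, for noisy gradient descent on the correlation loss.

**Periodic targets.** The hardness of periodic functions of a hidden Gaussian direction comes from continuous LWE [7, 24]; see also [16]. Our reduction follows the plan of Gupte, Vafa and Vaikuntanathan [11], who turn discrete LWE samples into Gaussian ones while keeping the secret. We give a short version based on the Fejér kernel, which produces a prescribed link $g$.

**Sign updates and first steps.** Wilson et al. [27] showed that adaptive methods can follow a fixed sign vector in least squares. DePavia, Charisopoulos and Willett [9] showed, for a planar Gaussian mixture, that gradients confined to an orthant drive all ReLU neurons to the directions $\pm\mathbf 1$. Lemma 5 is a one-step version of this effect in high dimension. We also use their equivariance argument for Shampoo. Learning features in one step and then fitting the output layer is a standard scheme [3, 4, 8].

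## 4 Learning with Adam

### 4.1 Problem setup

**Data distribution.** The positive result does not need Gaussian inputs.

**Assumption 1.** The label lies in $[0,1]$. For some $\kappa\ge1$ and all $i$,
$$\|x_i\|_{L^4}\le\kappa,\qquad \mathbb E[y]\ge1/\kappa,\qquad \mathbb E[yx_i]\ge1/\kappa .$$

**Training procedure.** We initialize (2) with independent $w_j\sim\mathcal N(0,\sigma^2I_d)$, $a_j\sim\mathcal N(0,\sigma^2)$ and $b_j\sim\mathcal N(0,1)$. We run Adam on all parameters with the loss $\frac12(f-y)^2$, using $\mathrm{ReLU}'(0)=0$.

The output layer has a constant learning rate $\eta$. The hidden layer has learning rate $\eta_1$ at the first step and arbitrary rates in $[0,\eta']$ afterwards. There is no regularization, projection or resetting of moments.

A gradient estimate is *$\zeta$-accurate* if it is within $\zeta$ of the population gradient in every coordinate.

### 4.2 Adam learns functions of the sum

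**Theorem 3.** *Fix $0\le\beta_1\le\beta_2<1$. For all $d$, all $\kappa,L\ge1$ and all $\alpha\in(0,1)$, there are integers $m,T,B$ and positive numbers $\sigma,\eta_1,\eta,\eta',\epsilon_0,\zeta$ with the following properties.*

1. *The integers, and the reciprocals of the other numbers, are bounded by a polynomial in $(d,\kappa,L,1/\alpha)$ that depends only on $\beta_2$.*
2. *Let $\mathcal D$ satisfy Assumption 1, let $h:\mathbb R\to[0,1]$ be $L$-Lipschitz, and let Adam's stabilizer be any $\epsilon\in[0,\epsilon_0]$. If each step uses $B$ fresh samples, then with probability at least $0.97$,*
$$\mathcal R_{\mathcal D}\big(f(\theta_T;\cdot)\big)\le\mathcal R_{\mathcal D}(h\circ S)+\mathbb P(S(x)<0)+\alpha .$$
*The same holds with arbitrary $\zeta$-accurate estimates in place of minibatches.*

The theorem covers the default $(\beta_1,\beta_2)=(0.9,0.999)$ as well as sign descent. The direction $\mathbf 1$ is not built into the algorithm. Adam commutes with sign flips, so the same hyperparameters handle all $2^d$ reorientations of the features.

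**Corollary 4.** *For every constant $C$ and all large $d$, Adam comes within $d^{-C}$ of the Bayes risk of $\mathcal D^\star$ with probability at least $0.97$, using polynomial width, sample size and number of steps.*

*Proof.* We have $|\mathbb E e^{\mathrm il\omega S}|=e^{-l^2\omega^2d/2}$ and $\mathbb E[x_ie^{\mathrm il\omega S}]=(\mu_i+\mathrm il\omega)\,\mathbb E e^{\mathrm il\omega S}$. Hence $\mathbb Ey=\frac12+o(1)$ and $\mathbb E[yx_i]=\frac{\mu_i}2+o(1)$, so Assumption 1 holds with $\kappa=4$. Also $\mathbb P(S<0)\le e^{-d/2}$. Apply Theorem 3 to $h(z)=g(\omega z)$. ∎

Theorem 3 rests on two lemmas. The first describes the initial step.

**Lemma 5.** *Let Assumption 1 hold. Suppose that at initialization*
$$a_j\le-\sigma,\qquad \|f(\theta_0;\cdot)\|_{L^2}\le\frac1{4\kappa^2},\qquad \mathbb P(\langle w_j,x\rangle+b_j\le0)^{1/2}\le\frac1{4\kappa^2}.$$
*If the first gradient estimate is $\sigma/(4\kappa)$-accurate, then the first step decreases every coordinate of $(w_j,b_j)$ by an amount in $[\eta_1(1-4\kappa\epsilon/\sigma),\,\eta_1]$.*

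*Proof.* Let $\tilde x=(x,1)$, and let $I$ indicate that neuron $j$ is active. Coordinate $i$ of its population gradient is $|a_j|\,\mathbb E[(y-f)I\tilde x_i]$. By Cauchy–Schwarz,
$$\mathbb E[(y-f)I\tilde x_i]\ge\frac1\kappa-\kappa\,\mathbb P(I=0)^{1/2}-\kappa\|f\|_{L^2}\ge\frac1{2\kappa}.$$
The estimate $G$ of this coordinate is therefore at least $\sigma/(4\kappa)$. Adam's first step subtracts $\eta_1G/(G+\epsilon)$. ∎

The second lemma handles the output layer. It allows a large error in the first gradient, because that gradient was computed before the features changed and remains in Adam's memory. Put $K=(1-\beta_2)^{-1/2}$.

**Lemma 6.** *Let $\ell:\mathbb R^m\to[0,\infty)$ be convex, with $\|\nabla\ell(a)-\nabla\ell(a')\|_\infty\le H\|a-a'\|_\infty$. Run Adam from $a_0$ with $\beta_1\le\beta_2$, learning rate $\eta$, and inputs satisfying*
$$\|G_1-\nabla\ell(a_0)\|_\infty\le E_1,\qquad \|G_t-\nabla\ell(a_{t-1})\|_\infty\le\xi\quad(2\le t\le T).$$
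*Suppose that $1\le t_0\le T$, $\beta_2^{t_0/2}E_1\le\xi$, $\epsilon\le\xi$, and $\eta\le\min\{\xi/(2HK^3),\,1/(Kt_0)\}$. Then for every $a^*$ and every $R\ge\max\{1,\|a_0-a^*\|_\infty\}$,*
$$\ell(a_T)-\ell(a^*)\le\ell(a_{t_0})\Big(\frac{2R}{\eta T}\Big)^{1/K}+9K^2m\,\xi\,\eta T .$$

## 5 Hardness under equivariance

### 5.1 Equivariant algorithms

**Definition 1.** A learner $\mathcal A$ is *$Q$-equivariant* if $\mathcal A(Q\mathcal D)\circ Q$ has the same law as $\mathcal A(\mathcal D)$ for every $\mathcal D$. It is *equivariant on $n$ pairs* if there are $n$ disjoint pairs of coordinates such that this holds for every $Q\in O(2)^n$ acting on those pairs.

A partition into blocks of size at least two contains at least $d/3$ disjoint pairs within its blocks.

**Proposition 7.** *Consider any model $F(Wx;\psi)$ in which $W$ is initialized with i.i.d. centered Gaussian entries, independently of $\psi$. For any loss and batch size, each of the following methods is equivariant on at least $d/3$ pairs:*

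1. *SGD with momentum, Muon and Shampoo;*
2. *Muon or Shampoo applied separately to blocks of at least two columns of $W$;*
3. *Adam with the second moments of $W$ averaged over blocks of at least two columns.*

The next lemma finds a hypercube in the orbit of our task. A *cube* is a family
$$v_s=v_0+\sum_{k=1}^n s_kc_ku_k,\qquad s\in\{\pm1\}^n,$$
where the $u_k$ are orthonormal and orthogonal to $\mu$, every $c_k\ge\log d$, and all norms are polynomially bounded.

**Lemma 8.** *If $\mathcal A$ is equivariant on $n$ pairs, there is a cube such that, for every $s$, the risk of $\mathcal A$ on $\mathcal D_{v_s}$ has the same law as its risk on $\mathcal D^\star$.*

*Proof.* If the $k$th pair is $i<j$, put
$$u_k=\frac{\mu_je_i-\mu_ie_j}{\sqrt{\mu_i^2+\mu_j^2}},\qquad c_k=\omega\langle u_k,\mathbf 1\rangle\ge\frac{\omega}{2\sqrt2\,d}\ge\log d .$$
Let $v_0=\omega\mathbf 1-\sum_kc_ku_k$ and $Q_s=\prod_{k:s_k=-1}(I-2u_ku_k^\top)\in O(2)^n$. Then $Q_s\mu=\mu$ and $Q_s(\omega\mathbf 1)=v_s$. Thus $Q_s\mathcal D^\star=\mathcal D_{v_s}$, and equivariance gives the claim. ∎

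### 5.2 Polynomial-time learners

Let $q$ be the least prime above $n^3$. Let $\chi$ be the distribution on $\mathbb Z$ with $\chi(e)\propto\exp(-\pi e^2/n^2)$.

**Assumption 2 (LWE).** Let $s$ be uniform in $\{\pm1\}^n$. No polynomial-size circuit distinguishes, with non-negligible advantage, polynomially many samples
$$(r,\ \langle r,s\rangle+e\bmod q),\qquad r\sim\mathrm{Unif}(\mathbb Z_q^n),\quad e\sim\chi,$$
from uniform samples in $\mathbb Z_q^n\times\mathbb Z_q$.

This follows from standard LWE with polynomial modulus in dimension $\Theta(n/\log n)$ [6, 19]. That in turn follows from the hardness, for quantum circuits, of approximating worst-case lattice problems within polynomial factors [21].

A learner is *efficient* if training and prediction are performed by randomized circuits of size $\mathrm{poly}(d)$, reading real numbers to polynomially many bits. We also include methods defined in exact arithmetic, provided such circuits can reproduce their risk on the tasks $\mathcal D_v$ up to any inverse polynomial error and failure probability.

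**Theorem 9.** *Let Assumption 2 hold, and fix $\gamma,C>0$. If $\mathcal A$ is efficient and equivariant on $n\ge d^\gamma$ pairs, then*
$$\mathbb P\big[\mathcal R_{\mathcal D^\star}(\mathcal A(\mathcal D^\star))\le\tfrac14-d^{-C}\big]$$
*is negligible.*

The learner may inspect individual samples, reuse them, and dispense with gradients altogether. The restriction on time is necessary: least squares over a randomly rotated fine net of the sphere $\|v\|=\omega\sqrt d$ is equivariant and needs only polynomially many samples.

Theorem 9 follows at once from Lemma 8 and the following statement.

**Lemma 10.** *Let Assumption 2 hold, and fix a cube with $n\ge d^\gamma$. For uniform $s$, every efficient learner reaches risk at most $\frac14-d^{-C}$ on $\mathcal D_{v_s}$ with negligible probability.*

### 5.3 Learners with noisy gradients

Let $\mathcal D_\varnothing$ have $x\sim\mathcal N(\mu,I_d)$ and an independent uniform label in $\{0,1\}$. A *$\tau$-noisy learner* adaptively submits vector-valued functions $\Phi(x,y)$ with $\mathbb E_{\mathcal D_\varnothing}\|\Phi\|_2^2\le1$. It receives $\mathbb E_{\mathcal D}\Phi+\mathcal N(0,\tau^2I)$ and may process the answers without any computational limit. This extends the noisy gradient model of [1] to arbitrary update rules.

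**Theorem 11.** *Let $\Lambda=e\,2^{-n}\big(\sum_{l\ne0}|\hat g_l|\big)^2$. A $\tau$-noisy learner that makes $T$ queries and is equivariant on $n$ pairs reaches risk at most $\frac14-\alpha$ on $\mathcal D^\star$ with probability at most*
$$\frac{\sqrt{T\Lambda}}{\tau}+\frac\Lambda\alpha .$$
*In the same model, Adam comes within $d^{-C}$ of the Bayes risk with probability at least $0.95$, with $T$ and $1/\tau$ polynomial in $d$.*

### 5.4 Small rotations

Adam's advantage depends on precise alignment with the axes.

**Corollary 12.** *Let Assumption 2 hold and let $d^{-C}\le\vartheta\le1$. Replace $\omega$ in (1) by $3d\log d/\sin\vartheta$. Adam still learns $\mathcal D^\star$ in polynomial time. However, there is a random rotation $U$ with $\|U-I\|_{\mathrm{op}}\le\vartheta$ such that every efficient learner reaches risk at most $\frac14-d^{-C}$ on $U\mathcal D^\star$ with negligible probability.*

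*Proof.* The proof of Corollary 4 is unchanged. Take $\lfloor d/2\rfloor$ vectors $u_k$ as in Lemma 8, and group them into $\lfloor d/4\rfloor$ orthogonal planes. The component $p_k$ of $\omega\mathbf 1$ in the $k$th plane has norm at least $\log d/\sin\vartheta$.

Let $U$ rotate that plane by $s_k\vartheta$, for independent uniform signs $s_k$. Then $U\mu=\mu$ and $Up_k=\cos\vartheta\,p_k+s_k\sin\vartheta\,p_k^\perp$, where $p_k^\perp$ is the quarter turn of $p_k$. The vectors $U(\omega\mathbf 1)$ therefore form a cube, and Lemma 10 applies. ∎

## 6 Conclusions and future work

Under LWE, no efficient learner with orthogonal symmetry on blocks of input coordinates can learn everything that Adam learns. This holds already for blocks of size two.

The task is constructed, and our results do not say which optimizer is better on natural data. The positive result uses a sharp drop in the hidden layer's learning rate, and its polynomial bounds are large. It remains open whether the separation holds with one constant learning rate for all parameters, and whether it holds for a task whose inputs are centered and uncorrelated with the label.

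## A Review of Adam

For $1\le s\le t$ and $k\in\{1,2\}$, define the probability weights
$$\pi^{(k)}_{t,s}=\frac{(1-\beta_k)\beta_k^{t-s}}{1-\beta_k^t}.$$
Let $G_s$ be the gradient estimate at $\theta_{s-1}$. With bias correction, Adam updates each coordinate by
$$\bar G_t=\sum_s\pi^{(1)}_{t,s}G_s,\qquad V_t=\sum_s\pi^{(2)}_{t,s}G_s^2,\qquad \theta_t=\theta_{t-1}-\eta_t\frac{\bar G_t}{\sqrt{V_t}+\epsilon}.$$
We use the conventions $0^0=1$ and $0/0=0$.

If $\beta_1\le\beta_2$, then $\pi^{(1)}_{t,s}\le\beta_1^{t-s}\le K^2\pi^{(2)}_{t,s}$. Jensen's inequality gives
$$|\bar G_t|\le K\sqrt{V_t}. \tag{3}$$
Thus step $t$ moves each coordinate by at most $K\eta_t$, whatever the gradients are. The first step moves it by at most its learning rate.

## B Proofs

### B.1 Proofs from Section 4

**Proof of Lemma 6.** Fix $t>t_0$ and a coordinate. Let $D$ be that coordinate of $\nabla\ell(a_{t-1})$. By (3), $|G_s-D|\le\xi+HK\eta(t-s)$ for $2\le s\le t$. For $s=1$ the same bound holds with $E_1$ in place of $\xi$.

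Under $\pi^{(2)}_{t,\cdot}$, the lag $t-s$ is a truncated geometric variable, so its second moment is at most $2/(1-\beta_2)^2=2K^4$. Also $\pi^{(2)}_{t,1}\le\beta_2^{t_0}$. Minkowski's inequality gives
$$\Big(\sum_s\pi^{(2)}_{t,s}(G_s-D)^2\Big)^{1/2}\le\xi+\beta_2^{t_0/2}E_1+\sqrt2HK^3\eta\le3\xi .$$
With $\rho=4K\xi$, it follows that
$$|\bar G_t-D|\le\rho,\qquad \sqrt{V_t}+\epsilon\le|D|+\rho .$$

Let $u=\bar G_t/(\sqrt{V_t}+\epsilon)$. If $|D|>\rho$, then
$$Du\ge|D|\frac{|D|-\rho}{|D|+\rho}\ge|D|-2\rho .$$
If $|D|\le\rho$, then (3) gives $Du\ge-K\rho\ge|D|-2K\rho$. In both cases $Du\ge|D|-8K^2\xi$.

The Taylor remainder of one step is at most $\frac12mHK^2\eta^2\le m\xi\eta$. Summing over coordinates,
$$\ell(a_t)\le\ell(a_{t-1})-\eta\|\nabla\ell(a_{t-1})\|_1+9K^2m\xi\eta .$$

Put $e_t=\ell(a_t)-\ell(a^*)$ and $R_t=R+K\eta t$. By (3), $\|a_t-a^*\|_\infty\le R_t$, so convexity gives $\|\nabla\ell(a_t)\|_1\ge e_t/R_t$. Hence
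$$e_t\le(1-\eta/R_{t-1})\,e_{t-1}+9K^2m\xi\eta .$$
The factors lie in $[0,1]$, and
$$\prod_{t=t_0}^{T-1}\Big(1-\frac{\eta}{R_t}\Big)\le\exp\Big(-\int_{t_0}^T\frac{\eta\,dt}{R+K\eta t}\Big)=\Big(\frac{R_{t_0}}{R_T}\Big)^{1/K}.$$
The claim follows from $R_{t_0}\le2R$, $R_T\ge\eta T$ and $e_{t_0}\le\ell(a_{t_0})$. ∎

**Proof of Theorem 3.**

*Parameters.* For the first step, set
$$\nu=\frac{2(d+1)\kappa}{\sqrt\alpha},\quad \eta_1=\frac1\nu,\quad L'=2L\nu,\quad \Delta=\frac\alpha{48L'},\quad N=\Big\lceil\frac2\Delta\Big\rceil,\quad \delta_1=\frac\Delta N,$$
$$m=\Big\lceil\frac{2000\log(100N)}\Delta\Big\rceil,\quad \Gamma=\sqrt{2\log(200m(d+2))},\quad \sigma=\frac{\delta_1}{8m\Gamma^2d\kappa^3}.$$
For the later steps, set
$$M=4\Gamma,\quad H=mM^2,\quad E_1=5mM^2,\quad R=1+2L',\quad P=2R\Big(\frac{80m^2M^2}\alpha\Big)^K,$$
$$\xi=\frac\alpha{288K^2mP},\quad A=1+2KP,\quad \delta_2=\frac\xi{6mAM}.$$
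Let $t_0$ be the least positive integer with $\beta_2^{t_0/2}E_1\le\xi$. Let $\eta$ be the largest value allowed by Lemma 6, and let $T=\lceil P/\eta\rceil$. Then $P\le\eta T\le2P$ and $T\ge t_0$. Finally, set
$$\eta'=\frac{\delta_2}{KT(d+1)\kappa},\qquad \zeta=\min\Big\{\frac\sigma{4\kappa},\frac\xi2\Big\},\qquad \epsilon_0=\min\Big\{\frac{\sigma\delta_1}{8\kappa},\xi\Big\}.$$
All of these obey the stated polynomial bounds. We first treat $\zeta$-accurate estimates.

*Initialization.* Let $\mathcal E$ be the event that both of the following hold:

- Every initial parameter is at most $\Gamma$ standard deviations in absolute value.
- For each $l=1,\dots,N$, some neuron has $a_j\le-\sigma$ and $b_j\in[l\Delta,(l+1)\Delta)$.

These intervals lie in $[0,3]$, so a given neuron meets the condition for a given $l$ with probability at least $\Delta/2000$. Union bounds give $\mathbb P(\mathcal E)\ge0.98$. We work on $\mathcal E$. For each $l$, select one such neuron and call its initial bias $k_l$.

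*The first step.* On $\mathcal E$,
$$\|\langle w_j,x\rangle\|_{L^4}\le\sigma\Gamma d\kappa\le\frac{\delta_1}{8\kappa^2},\qquad \|f(\theta_0;\cdot)\|_{L^2}\le2m\Gamma^2\sigma\le\frac1{4\kappa^2}.$$
Since $k_l\ge\Delta\ge\delta_1$, Markov's inequality shows that every selected neuron satisfies the hypotheses of Lemma 5.

Let $\phi_j(x)$ be the output of neuron $j$ after the first step, and let $Z=(S(x)+1)/\nu$. Note that $\eta_1(d+1)\kappa\le1$. For the neuron $j$ selected for $l$, Lemma 5 gives
$$\|\phi_j-\mathrm{ReLU}(k_l-Z)\|_{L^2}\le\sigma\Gamma d\kappa+\frac{4\kappa\epsilon}\sigma\le\delta_1. \tag{4}$$

*A good output layer exists.* Define $\bar h(z)=h(\nu z-1)$ on $[1/\nu,1]$. Extend it linearly to the value $0$ at $1/(2\nu)$ and at $2$, and by $0$ beyond these points. Then $\bar h$ is $L'$-Lipschitz with values in $[0,1]$. Since $\mathbb P(Z>1)\le\mathbb EZ^2\le\alpha/4$,
$$\mathbb E(\bar h(Z)-y)^2\le\mathcal R_{\mathcal D}(h\circ S)+\mathbb P(S<0)+\frac\alpha4. \tag{5}$$

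We have $k_1\le1/(2\nu)$ and $k_N\ge2$, and consecutive knots are at most $2\Delta$ apart. The piecewise linear interpolant of $\bar h$ at these knots, extended by zero, is therefore within $2\Delta L'=\alpha/24$ of $\bar h$. It equals $\sum_l\gamma_l\,\mathrm{ReLU}(k_l-z)$, where $\gamma_l$ is its jump in slope at $k_l$, so $|\gamma_l|\le2L'$.

Let $a^*$ equal $\gamma_l$ on the selected neurons and $0$ elsewhere. By (4),
$$\Big\|\sum_ja_j^*\phi_j-\bar h(Z)\Big\|_{L^2}\le\frac\alpha{24}+2L'N\delta_1=\frac\alpha{12}.$$
Define $\ell(a)=\frac12\mathbb E(\sum_ja_j\phi_j-y)^2$. Since $|\bar h(Z)-y|\le1$,
$$2\ell(a^*)\le\mathbb E(\bar h(Z)-y)^2+\frac\alpha4. \tag{6}$$

*Bounds along the trajectory.* Write $a_t$ for the output layer after step $t$. By (3), the following hold on $\mathcal E$ for any gradient estimates:

- $\|a_0\|_\infty\le1$, $\|a_{t_0}\|_\infty\le2$, and $\|a_t\|_\infty\le A$ for all $t\le T$.
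- From step 1 on, the output of neuron $j$ stays within $K\eta'T(d+1)\kappa=\delta_2$ of $\phi_j$ in $L^4$.
- Every neuron's output has $L^4$ norm at most $2\Gamma+1+\delta_2\le M$ at all times.

*Adam finds a good output layer.* The function $\ell$ is convex and satisfies the smoothness condition of Lemma 6 with $H=mM^2$. For $t\ge2$, each coordinate of the population gradient of the output layer differs from that of $\nabla\ell(a_{t-1})$ by at most
$$mA\delta_2M+(mAM+1)\delta_2\le3mAM\delta_2=\xi/2 .$$
The estimates are therefore within $\xi$ of $\nabla\ell(a_{t-1})$. For $t=1$ the error is at most $\zeta+2(mM+1)M\le E_1$. Also $\ell(a_{t_0})\le5m^2M^2$. Lemma 6 now gives
$$\ell(a_T)-\ell(a^*)\le\frac\alpha{16}+\frac\alpha{16}. \tag{7}$$

The final network is within $mA\delta_2\le\xi$ of $\sum_j(a_T)_j\phi_j$ in $L^2$, and $2\ell(a_T)\le2$. Its risk is thus at most $2\ell(a_T)+4\xi\le2\ell(a_T)+\alpha/4$. Together with (5)–(7), this proves the bound.

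*Minibatches.* By the trajectory bounds and Hölder's inequality, each coordinate of a single-sample gradient has $L^2$ norm at most
$$Y=(mAM+1)\max\{M,A\kappa\}, \tag{8}$$
conditionally on the past. Take $B=\lceil100\,Tm(d+2)Y^2/\zeta^2\rceil$. By Chebyshev's inequality and a union bound, all estimates are $\zeta$-accurate with probability at least $0.99$. ∎

### B.2 Proofs from Section 5

**Proof of Lemma 10.** We turn LWE samples into samples from $\mathcal D_{v_s}$ without knowing $s$.

*A rounding channel.* Let $N=n^2$, and let
$$F(t)=\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)e^{\mathrm ijt}$$
be the Fejér kernel, which satisfies $0\le F\le N$. Independently for each $k$, draw $z_k\sim\mathcal N(0,1)$ and then $r_k\in\mathbb Z_q$ with
$$\mathbb P(r_k=a\mid z_k)=\frac1qF\Big(\frac{2\pi a}q-c_kz_k\Big).$$
For large $n$ we have $J<N$ and $N+J<q$. Orthogonality of characters shows that these probabilities sum to one, and that
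$$\mathbb E\big[e^{2\pi\mathrm ilr_k/q}\mid z_k\big]=\Big(1-\frac{|l|}N\Big)e^{\mathrm ilc_kz_k}\qquad(|l|\le J). \tag{9}$$
Averaging over $z_k$ gives, for large $d$,
$$|q\,\mathbb P(r_k=a)-1|\le2\sum_{j\ge1}e^{-j^2c_k^2/2}\le3e^{-(\log d)^2/2}. \tag{10}$$
So the law of $r$ is within negligible total variation of uniform.

We can sample $z_k$ given $r_k$ by rejection. Propose $z\sim\mathcal N(0,1)$ and accept it with probability $F(2\pi r_k/q-c_kz)/N$. By (10), each trial succeeds with probability at least $1/(2N)$.

*Correcting the link.* For $|l|\le J$, put
$$\lambda_l=\Big(1-\frac{|l|}N\Big)^n\,\mathbb E_{e\sim\chi}\big[\exp(2\pi\mathrm ile/q)\big].$$
These numbers are real and even in $l$. They tend to $1$, because $N=n^2$, $\mathbb E_\chi e^2=O(n^2)$ and $q>n^3$. Since $g$ is bounded away from $0$ and $1$, the real function
$$\tilde g(t)=\sum_{|l|\le J}\lambda_l^{-1}\hat g_le^{\mathrm ilt}$$
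takes values in $[0,1]$ for large $n$.

*The transformation.* Given $(r,r_0)\in\mathbb Z_q^n\times\mathbb Z_q$, sample each $z_k$ given $r_k$. Let $x_\perp$ be a standard Gaussian vector in the orthogonal complement of the $u_k$. Output
$$x=\mu+\sum_kz_ku_k+x_\perp,\qquad y\sim\mathrm{Bernoulli}(\tilde g(\varphi)),\qquad\text{where }\ \varphi=\langle v_0,x\rangle+\frac{2\pi r_0}q .$$
This takes polynomial time, up to negligible sampling and rounding errors.

Suppose first that $r_0=\langle r,s\rangle+e$. By (10), at negligible cost in total variation we may assume that $(z,r)$ has the joint law of the channel. Then $x\sim\mathcal N(\mu,I_d)$ and $\langle u_k,x\rangle=z_k$. By (9) and independence,
$$\mathbb E[e^{\mathrm il\varphi}\mid x]=\lambda_l\,e^{\mathrm il\langle v_0,x\rangle}\prod_ke^{\mathrm ils_kc_kz_k}=\lambda_l\,e^{\mathrm il\langle v_s,x\rangle}.$$
Hence $\mathbb P(y=1\mid x)=g(\langle v_s,x\rangle)$, and the output has law $\mathcal D_{v_s}$.

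If instead $r_0$ is uniform and independent of $r$, then $y$ is independent of $x$ and has mean $\hat g_0=1/2$. Every predictor then has risk at least $1/4$.

*The distinguisher.* Run the learner on transformed samples. Clip its predictions to $[0,1]$, which cannot increase the risk. Estimate the risk on $\lceil d^{2C+1}\rceil$ fresh transformed samples, and accept if the estimate is at most $\frac14-\frac12d^{-C}$.

By Hoeffding's inequality, uniform samples are accepted with negligible probability. LWE samples are accepted with at least the learner's success probability, up to a negligible loss. Since $n\le d\le n^{1/\gamma}$, the distinguisher has size $\mathrm{poly}(n)$. Assumption 2 forces the success probability to be negligible. ∎

**Proof of Theorem 11.** By Lemma 8, it suffices to bound the success probability on $\mathcal D_{v_s}$ for uniform $s$. Let $p_s(x)=g(\langle v_s,x\rangle)-\frac12$. Inner products of functions are taken in $L^2(\mathcal N(\mu,I_d))$.

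*Correlations.* Fix $l\ne0$. The Gram matrix of the $2^n$ functions $e^{\mathrm il\langle v_s,x\rangle}$ has entries $\prod_{k:s_k\ne s_k'}e^{-2l^2c_k^2}$. Each row sums to
$$\prod_k\big(1+e^{-2l^2c_k^2}\big)\le\exp\big(ne^{-2\log^2d}\big)\le e,$$
so its operator norm is at most $e$. Minkowski's inequality over $l$ gives
$$\mathbb E_s\langle p_s,\phi\rangle^2\le\Lambda\|\phi\|_{L^2}^2\qquad\text{for every }\phi. \tag{11}$$

*Transcripts.* For any query $\Phi$,
$$\mathbb E_{\mathcal D_{v_s}}\Phi-\mathbb E_{\mathcal D_\varnothing}\Phi=\mathbb E\big[p_s(x)(\Phi(x,1)-\Phi(x,0))\big],$$
and $\mathbb E\|\Phi(x,1)-\Phi(x,0)\|_2^2\le4$. Applying (11) to each coordinate, the squared norm of this difference has mean at most $4\Lambda$ over $s$.

Let $\mathsf P_s$ and $\mathsf P_\varnothing$ be the laws of the transcript, including the learner's randomness. Under $\mathsf P_\varnothing$ the queries do not depend on $s$. The chain rule gives $\mathbb E_s\mathrm{KL}(\mathsf P_\varnothing\|\mathsf P_s)\le2T\Lambda/\tau^2$. By Pinsker's inequality,
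$$\mathbb E_s\mathrm{TV}(\mathsf P_\varnothing,\mathsf P_s)\le\sqrt{T\Lambda}/\tau .$$

*Risk.* Under $\mathsf P_\varnothing$, the output $h$ is independent of $s$. Let $\phi=h-\frac12$. We may assume $0<\|\phi\|_{L^2}<\infty$, since otherwise $h$ fails. Then
$$\mathcal R_{\mathcal D_{v_s}}(h)=\frac14+\|\phi\|_{L^2}^2-2\langle p_s,\phi\rangle\ge\frac14-\frac{\langle p_s,\phi\rangle^2}{\|\phi\|_{L^2}^2}.$$
By (11) and Markov's inequality, the risk is at most $\frac14-\alpha$ with probability at most $\Lambda/\alpha$. Adding the total variation distance proves the lower bound.

*Adam.* The bound (8) also holds under $\mathcal D_\varnothing$. On the event $\mathcal E$, the single-sample gradient divided by $Y\sqrt{m(d+2)}$ is therefore an admissible query. Take $\tau=\zeta/(10Ym(d+2)\sqrt T)$. By Chebyshev's inequality, all rescaled answers are $\zeta$-accurate with probability at least $0.99$. Theorem 3 then applies as in Corollary 4. ∎

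## C Equivariance of specific optimizers

**Proof of Proposition 7.** The argument is known for SGD [17, 20], for Shampoo [9] and for shared second moments [15, 28]. We include it for completeness.

Let $Q$ be orthogonal and act within the column blocks. Couple a run on samples $(x,y)$ started at $(W_0,\psi_0)$ with a run on samples $(Qx,y)$ started at $(W_0Q^\top,\psi_0)$. The two initializations have the same law.

Suppose the current states are $(W,\psi)$ and $(WQ^\top,\psi)$. The first-layer outputs agree, so the gradients in $\psi$ agree. The gradient $G$ in $W$ is a sum of terms $\delta x^\top$, so it becomes $GQ^\top$. It remains to check that the update of $W$ is also multiplied by $Q^\top$.

- **Momentum** is linear in past gradients.
- **Muon** maps a momentum matrix $G$ to $p(GG^\top)G$ for a matrix function $p$, and $GG^\top$ is unchanged.
- **Shampoo** uses $L=\epsilon I+\sum GG^\top$, which is unchanged, and $R=\epsilon I+\sum G^\top G$, which becomes $QRQ^\top$. Hence $L^{-1/4}GR^{-1/4}$ is multiplied by $Q^\top$.
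- **Blocked versions** satisfy the same identities in each block.
- **Shared second moments** depend only on the Euclidean norms of the gradient's row blocks, which are unchanged. Each block of the momentum is divided by one such invariant scalar.

By induction, the final models are $F(Wx;\psi)$ and $F(WQ^\top x;\psi)$, as Definition 1 requires. ∎

The same conclusion holds for SOAP [26] when its eigenbases, including any ties, are chosen equivariantly from the first step [9].
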